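# Smoothed least absolute deviation estimation in the functional linear model with corrupted curves and responses: minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the functional linear model when an adversary may replace $d$ of the $n$ observations, changing both curves and responses. The covariance eigenvalues are of order $j^{-a}$ with $a>1$, the slope coefficients are $O(j^{-b})$ with $b>1/2$, and the standardized principal component scores have bounded $q$th moments, $q>2$. The errors are independent of the curves and need no moments, symmetry or density. We assume $q/(q-2)<\min\{a+2b-1,2a+1\}$, which holds whenever $q\ge4$ and $a+2b>3$. For small $\varepsilon=(d+1)/n$, we determine the minimax rates in probability for estimation and prediction, up to constant factors. When $q=4$, the squared $L^2$ rate is
$$n^{-\frac{2b-1}{a+2b}}+\varepsilon^{\frac{4b-2}{a+2b+1}}+\varepsilon^{\frac{a+1}{2a}}n^{-\frac{a-1}{2a}}+\varepsilon^{\frac{3a}{2a+1}}.$$
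A trimmed and clipped smoothed least absolute deviation estimator, tuned using $a,b,q$ and $d$, attains these rates at any fixed bandwidth. For $q=4$, a convex version attains them when $d+1\le n^{1/3}$.

**Mathematics Subject Classification (2020).** 62G05, 62G35, 62R10

**Keywords.** Adversarial contamination, convolution smoothing, functional principal component analysis, least absolute deviation, minimax rate

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a random curve through an unknown slope function [1]. It is commonly fitted by functional principal component analysis (FPCA). For eigenvalues of order $j^{-a}$ and slope coefficients of order $j^{-b}$, Hall and Horowitz [2] obtained the minimax squared $L^2$ rate $n^{-(2b-1)/(a+2b)}$. Prediction is studied in [3], and discretely observed curves in [4].

Least absolute deviation (LAD) methods protect the fit against heavy-tailed errors. Kato [5] proved that FPCA-based quantile regression attains the minimax rates. He, Yu, Shi and Xuan [6] used convolution smoothing [7] to define a smoothed LAD (SLAD) estimator. Their Theorems 2.3(2) and 2.4 give the rate above and the prediction rate $n^{-(a+2b-1)/(a+2b)}$. (The former is displayed for the norm, but its proof concerns the squared norm.) They assume fourth moments of the scores, separated eigenvalues, $b>1+a/2$, a smooth error density and a prescribed vanishing bandwidth. Other robust procedures for the FLM appear in [8–10].

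The rates in [5,6] require every observation to follow the model, and one corrupted observation can move the SLAD estimator arbitrarily far (Remark 2.5). Minimax theory under contamination is available for covariance matrices [11], for finite-dimensional regression [12–14], and for nonparametric regression with a given basis or design distribution [12,15]. The FLM has an additional difficulty. Smoothness is measured in the unknown eigenbasis, and the outliers also affect the estimate of that basis. We know of no earlier determination of the minimax rates in this setting.

We extend the two theorems of [6] to samples with $d$ arbitrary outliers. Under Conditions 2.1–2.5 below, and for small $(d+1)/n$, we prove three results.

(i) A modified SLAD estimator, tuned using $a,b,q$ and $d$, satisfies explicit bounds for both losses. With $d=0$ and fourth moments, it has the rates of [6] whenever $a+2b>3$. It needs no eigenvalue spacing and no error density, and any fixed bandwidth may be used.

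(ii) No estimator improves on these bounds, even with Gaussian errors and separated eigenvalues.

(iii) With fourth moments and $s=a+2b>3$, the uncontaminated rates remain attainable if and only if $d=O(n^{\min\{(s-1)/(2s),\,2a/s\}})$.

Several ingredients are borrowed. Filtering covariates before a robust fit and symmetrizing errors by differencing appear in [13]. Repeated deletion of high-leverage points appears in [16]. Maximizing a bounded score over directions is the idea of regression depth [12,17]. We compare regularized covariance operators as in [18], use a Davis–Kahan argument [19], and rely on the total variation method of [11].

Section 2 defines the estimators and proves the results. Section 3 describes their computation, and Section 4 discusses limitations.

## 2. Methodology and main conclusions

### 2.1. Methodology

Consider the model
$$Y=\alpha_0+\int_0^1X(t)\beta_0(t)\,dt+e. \tag{2.1}$$
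Let $C$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and an orthonormal eigenbasis $\{\phi_j\}$ of $L^2[0,1]$. Put $\xi_j=\langle X-\mathrm EX,\phi_j\rangle$ and $\gamma_j=\langle\beta_0,\phi_j\rangle$. For a nonnegative operator $A$, write $\|v\|_A^2=\langle v,Av\rangle$. The mean squared prediction error of a slope $\beta$ is $\mathrm{MSPE}(\beta)=\|\beta-\beta_0\|_C^2$.

An independent sample of size $n$ is drawn from (2.1). An adversary, who knows the model and may randomize, inspects the sample and replaces at most $d\ge0$ observations by arbitrary curve–response pairs. We see only the result. Put $\varepsilon=(d+1)/n$.

For a symmetric density $K$ and a bandwidth $h>0$, the SLAD loss and its derivative are
$$L_h(u)=\int|u-hx|K(x)\,dx,\qquad L_h'(u)=2\int_0^{u/h}K(x)\,dx.$$
The function $L_h'$ is odd, nondecreasing and bounded by one in absolute value.

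Let $a,b,q$ be the exponents in Conditions 2.2 and 2.3 below, and set
$$s=a+2b,\qquad \nu=\frac q{q-2},\qquad \delta=\varepsilon^{1/\nu}.$$
For $x>0$, define the increasing and decreasing functions
$$V(x)=\frac{x^{a+1}}n+\varepsilon^2x^{a+\nu},\qquad B(x)=x^{1-2b}+\delta^2x^{1-a}.$$
Let $m$ be the unique positive real number with $V(m)=B(m)$, and put
$$\rho=V(m)=B(m),\qquad \mu=m^{-a},\qquad r^2=\mu\rho=\frac mn+\varepsilon^2m^\nu. \tag{2.2}$$
The estimator is built in three steps.

**Differencing.** Group the observations into $N=\lfloor n/2\rfloor$ consecutive pairs, and replace each pair by its difference divided by $\sqrt2$. Denote the results by $(X_i',Y_i')$. Let $(X_i,Y_i)$ be the corresponding differences of the uncorrupted sample. The two agree outside a set $O$ with $|O|\le d$. Moreover $Y_i=\langle X_i,\beta_0\rangle+e_i$, where $X_i$ is centered with covariance $C$. Under Condition 2.1, $e_i$ is symmetric and independent of $X_i$.

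**Trimming.** Put
$$t_*=\min\{1,\max\{0,3/2-b/a\}\},\qquad D_t=\sum_{j\ge1}j^{-a}(j^{-a}+\mu)^{-t}.$$
For an index set $S$, let $C_S=N^{-1}\sum_{i\in S}X_i'\otimes X_i'$ and
$$W_S(x)=\frac{\langle x,(C_S+\mu)^{-1}x\rangle}{D_1}+\frac{\langle x,(C_S+\mu)^{-t_*}x\rangle}{D_{t_*}}.$$
Start from $S=\{1,\dots,N\}$. Delete an index maximizing $W_S(X_i')$, update $S$, and repeat until $2d+1$ indices have been deleted.

From now on $S$ is the final set and $\hat C=C_S$, with eigenpairs $(\hat\lambda_j,\hat\phi_j)$. Let $\hat P$ be the projection onto $\hat H=\mathrm{span}\{\hat\phi_j:\hat\lambda_j\ge\mu\}$, and let $\hat Q$ be the complementary projection.

**Clipping.** The leverage of $i\in S$ is
$$\ell_i=N^{-1}\sum_{\hat\lambda_j\ge\mu}\langle X_i',\hat\phi_j\rangle^2/\hat\lambda_j.$$
Let $\tau$ be the smallest number of the form $2^lm^{\nu/2}$, $l=0,1,\dots$, such that every set of at most $N/\tau^2$ indices in $S$ has total leverage at most $1/2$. Put $\chi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$ and $\mathbb S=\{v\in\hat H:\|v\|_{\hat C}=1\}$. Define
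$$T_\tau(\beta,v)=\frac1N\sum_{i\in S}\chi_\tau(\langle X_i',v\rangle)\,L_h'(Y_i'-\langle X_i',\beta\rangle),\qquad \Psi(\beta)=\sup_{v\in\mathbb S}T_\tau(\beta,v).$$

The *clipped SLAD estimator* $\hat\beta$ is any measurable choice in $\hat H$ with $\Psi(\hat\beta)\le\inf_{\hat H}\Psi+1/n$. The *trimmed SLAD estimator* is the solution of a convex problem,
$$\tilde\beta\in\arg\min_{\beta\in\hat H}\sum_{i\in S}L_h(Y_i'-\langle X_i',\beta\rangle). \tag{2.3}$$
It satisfies $T_\infty(\tilde\beta,v)=0$ for all $v\in\hat H$, where $\chi_\infty(x)=x$. Both estimators are zero if $\hat H=\{0\}$.

### 2.2. Main conclusions

Fix $c_0>1$. We use the following conditions.

**Condition 2.1** The error $e$ is independent of $X$, and $P(|e|\le c_0)\ge1/c_0$.

**Condition 2.2** For some $q>2$, $(\mathrm E|\xi_j|^q)^{1/q}\le c_0\lambda_j^{1/2}$ for all $j$.

**Condition 2.3** For some $a>1$ and $b>1/2$, $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$ and $|\gamma_j|\le c_0j^{-b}$ for all $j$.

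**Condition 2.4** $\nu<\min\{a+2b-1,\,2a+1\}$.

**Condition 2.5** $K$ is a symmetric density with $\int|x|K(x)dx<\infty$. For positive constants $\kappa_u,\kappa_l,u_0$, we have $K\le\kappa_u$ on $\mathbb R$ and $K\ge\kappa_l$ on $[-u_0,u_0]$.

**Remark 2.1.** Every error distribution satisfies the bound in Condition 2.1 for some $c_0$. The moment assumption of [6] is Condition 2.2 with $q=4$. In that case Condition 2.4 reads $a+2b>3$, which follows from their assumption $b>1+a/2$.

Let $\mathcal P$ be the class of models satisfying Conditions 2.1–2.3 for given $a,b,q,c_0$. Generic positive constants $c$ depend only on these parameters and on $K,h$. Constants $c_\zeta$ may also depend on a probability $\zeta$. "For small $\varepsilon$" means below a threshold with the same dependence. Since $n\ge1/\varepsilon$, this also makes $n$ large. We write $x\asymp y$ when $x/y$ lies between two such positive constants, and put $\bar\delta=\delta+n^{-1/2}$.

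We need four standard facts.

(F1) If $0\preceq A_1\preceq A_2$ and $0\le t\le1$, then $A_1^t\preceq A_2^t$ (the Löwner–Heinz inequality [20]).

(F2) Let $\sigma_i$ be independent random signs, and let $f_i$ be $L$-Lipschitz with $f_i(0)=0$. For suprema over a bounded subset of $\mathbb R^N$, $\mathrm E\sup_x|\sum_i\sigma_if_i(x_i)|\le2L\,\mathrm E\sup_x|\sum_i\sigma_ix_i|$ [21, Theorem 4.12].

(F3) For i.i.d. Hilbert-valued $U_i$ and $1\le p\le2$, $\mathrm E\|N^{-1}\sum_i(U_i-\mathrm EU_i)\|^p\le2^pN^{1-p}\mathrm E\|U_1\|^p$. This follows by symmetrization, since conditionally on the $U_i$ we have $\mathrm E\|\sum_i\sigma_iU_i\|^p\le(\sum_i\|U_i\|^2)^{p/2}\le\sum_i\|U_i\|^p$.

(F4) The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12\exp\{-\mathrm{KL}(P_0,P_1)\}$ [22, Lemma 2.6].

**Lemma 2.2.** *Under Condition 2.4, as $\varepsilon\to0$, uniformly in $n$,*
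$$m\to\infty,\qquad\bar\delta m\log m\to0,\qquad m^\nu r^2\to0. \tag{2.4}$$
*Moreover,*
$$\rho\asymp n^{-\frac{2b-1}s}+\varepsilon^{\frac{2(2b-1)}{s-1+\nu}}+\delta^{\frac{a+1}a}n^{-\frac{a-1}{2a}}+\delta^{\frac{2a(\nu+1)}{2a-1+\nu}}, \tag{2.5}$$
$$r^2\asymp n^{-\frac{s-1}s}+\varepsilon^{\frac{2(s-1)}{s-1+\nu}}+\delta^{\frac1a}n^{-\frac{2a-1}{2a}}+\varepsilon^{\frac{4a}{2a-1+\nu}}. \tag{2.6}$$

*Proof.* For fixed $x$, $V(x)\to0$ while $B(x)\ge x^{1-2b}$. Hence $m\to\infty$. From $\varepsilon^2m^{a+\nu}\le B(m)$ and $\varepsilon=\delta^\nu$ we get $m\le c\delta^{-\alpha}$, where
$$\alpha=\max\Big\{\frac{2\nu}{s-1+\nu},\frac{2(\nu-1)}{2a-1+\nu}\Big\}<1$$
by Condition 2.4. From $m^{a+1}/n\le B(m)$ we get $m\le cn^{1/\min(s,2a)}$, and $\min(s,2a)>2$. These bounds give the second limit. The third follows from $m^\nu r^2=m^{\nu+1-s}+(\delta m)^2m^{\nu-1-2a}$.

Now take one summand of $V$ and one of $B$. Their common value at their crossing point lies between their values at $m$. It is therefore at most $\rho$, and it is at least $\rho/2$ if each is the larger summand at $m$. The four crossing values are the terms of (2.5). The same argument for $x^{-a}V(x)$ and $x^{-a}B(x)$ gives (2.6). □

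Write $A=C+\mu$ and $I=S\setminus O$. The complement of $I$ in $\{1,\dots,N\}$ has at most $3d+1$ elements.

**Lemma 2.3.** *Assume Conditions 2.2–2.4 and let $\zeta\in(0,1)$. For small $\varepsilon$, there is an event of probability at least $1-\zeta/2$ on which, whatever the adversary does,*

*(a) $A/2\preceq\hat C+\mu\preceq3A/2$;*

*(b) $N^{-1}\sum_{i\in S\cap O}\|A^{-1/2}X_i'\|^2+N^{-1}\sum_{i\notin I}\|A^{-1/2}X_i\|^2\le c_\zeta\delta m$;*

*(c) $\tau\le c_\zeta m^{\nu/2}$;*

*(d) $\|\hat Q\beta_0\|^2\le c_\zeta\rho$.*

*Proof.* Splitting the sum defining $D_t$ at $m$ gives $D_t\le c\sum_{j\le m}j^{-a(1-t)}$ for $0\le t\le1$. In particular $D_1\le cm$. Define $W$ like $W_S$, with $C$ in place of $C_S$. Put $p=q/2$, so that $1-1/p=1/\nu$.

Minkowski's inequality and Conditions 2.2–2.3 give $\mathrm EW(X_1)^p\le c$. For $t\in\{1,t_*\}$, the Hilbert–Schmidt norm of $A^{-1/2}(x\otimes x)A^{-t/2}$ is at most $(D_1D_t)^{1/2}W(x)$. Let $\bar C=N^{-1}\sum_{i\le N}X_i\otimes X_i$. By Markov's inequality and (F3) with exponent $\min(p,2)$, there is $L=L(\zeta)$ such that, with probability at least $1-\zeta/2$,
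$$\frac1N\sum_{i\le N}W(X_i)^p\le L^p,\qquad\|A^{-1/2}(\bar C-C)A^{-t/2}\|\le L\bar\delta(D_1D_t)^{1/2}\quad(t=1,t_*). \tag{2.7}$$
We work on this event. By Hölder's inequality,
$$N^{-1}\sum_{i\in J}W(X_i)\le cL\delta\qquad\text{whenever }|J|\le3d+1. \tag{2.8}$$

Every set $S'$ visited during trimming contains all but at most $3d+1$ of the uncorrupted curves. Thus (2.7), (2.8) and (2.4) give, for small $\varepsilon$,
$$C_{S'}+\mu\succeq(1-cL\bar\delta m)A\succeq A/2,\qquad\bar C+\mu\preceq3A/2.$$
Taking inverses and using (F1), we obtain $W_{S'}\le2W$.

Put $\Lambda=L\{N/(d+1)\}^{1/p}$. By (2.7), at most $d$ indices have $W(X_i)>\Lambda$. Hence one of the $2d+1$ deleted indices lies outside $O$ and has $W(X_i)\le\Lambda$. Let $S'$ be the set just before that deletion. The deleted index maximized the score, so $W_{S'}(X_i')\le2\Lambda$ for all $i\in S'$. Consequently
$$\frac1N\sum_{i\in S'\cap O}\langle X_i',(C_{S'}+\mu)^{-1}X_i'\rangle\le\frac{2d\Lambda D_1}N\le cL\delta m\le\frac12.$$
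The contribution of $S'\cap O$ to $C_{S'}$ is therefore bounded by $(C_{S'}+\mu)/2$ in the operator order. It follows that $C_{S'}+\mu\preceq2(\bar C+\mu)\preceq3A$. By (F1) again,
$$W(X_i')\le3W_{S'}(X_i')\le6\Lambda\qquad(i\in S). \tag{2.9}$$

Since $d\Lambda/N\le cL\delta$, (2.8) and (2.9) prove (b). Next,
$$\hat C-\bar C=\frac1N\sum_{i\in S\cap O}X_i'\otimes X_i'-\frac1N\sum_{i\notin I}X_i\otimes X_i.$$
Together with (2.7)–(2.9), this gives
$$\|A^{-1/2}(\hat C-C)A^{-t/2}\|\le c_\zeta\bar\delta(D_1D_t)^{1/2}\qquad(t=1,t_*). \tag{2.10}$$
The case $t=1$ proves (a).

By (a), $\ell_i\le2N^{-1}\langle X_i',(\hat C+\mu)^{-1}X_i'\rangle\le4N^{-1}D_1W(X_i')$. Also, (2.7) and (2.9) give $N^{-1}\sum_{i\in S}W(X_i')^p\le(1+6^p)L^p$. By Hölder's inequality, any set of at most $N/x^2$ indices has total leverage at most $c_\zeta mx^{-2/\nu}$. At $x=2^lm^{\nu/2}$ this bound equals $c_\zeta4^{-l/\nu}$, which proves (c).

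For (d), let $\beta_1=\sum_{\lambda_j\ge2\mu}\gamma_j\phi_j$. Then $\|\beta_0-\beta_1\|^2\le cm^{1-2b}$. On the span of these $\phi_j$, we have $\|C^{-1}\|\le1/(2\mu)$ and
$$\hat Qg=\hat Q(C-\hat C)C^{-1}g+\hat C\hat QC^{-1}g.$$
Since $\|\hat C\hat Q\|\le\mu$, iteration yields the convergent series
$$\hat Q\beta_1=\sum_{l\ge0}(\hat C\hat Q)^l\hat Q(C-\hat C)C^{-l-1}\beta_1.$$
By (a), $\|\hat QA^{1/2}\|^2\le4\mu$. Also $\mu^l\|A^{t_*/2}C^{-l-1}\beta_1\|\le2^{-l}\|A^{t_*/2}C^{-1}\beta_1\|$. Hence (2.10) gives
$$\|\hat Q\beta_1\|^2\le c_\zeta\bar\delta^2m^{1-a}\Gamma,\qquad\Gamma=D_{t_*}\sum_{j\le cm}j^{a(2-t_*)-2b}.$$

If $b>3a/2$, then $t_*=0$ and $\Gamma\le c$. If $b<a/2$, then $t_*=1$ and $\Gamma\le cm^{a+2-2b}$. Otherwise both factors of $\Gamma$ are at most $c\sum_{j\le cm}j^{a/2-b}$. In every case $\Gamma\le c(1+m^{a+2-2b}\log^2m)$. Therefore
$$\|\hat Q\beta_1\|^2\le c_\zeta\{\bar\delta^2m^{1-a}+(\bar\delta m\log m)^2m^{1-2b}\}\le c_\zeta\rho,$$
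by (2.2) and (2.4). □

**Theorem 2.4.** *Assume Conditions 2.1–2.5 and fix $h>0$. For every $\zeta\in(0,1)$, there are $M,\varepsilon_0>0$ such that the following holds for all $n,d$ with $\varepsilon\le\varepsilon_0$, every model in $\mathcal P$ and every adversary.*

*(1) With probability at least $1-\zeta$,*
$$\|\hat\beta-\beta_0\|^2\le M\rho,\qquad\mathrm{MSPE}(\hat\beta)\le Mr^2.$$

*(2) If $d+1\le n^{1/(\nu+1)}$, the same conclusion holds for the trimmed SLAD estimator $\tilde\beta$.*

*Proof.* Put $h_0=u_0h/3$ and $\varpi=P(|e_i|\le h_0)$. Partition $[-c_0,c_0]$ into $k_0=\lceil2c_0/h_0\rceil$ intervals of equal length. By the Cauchy–Schwarz inequality, two independent errors fall in the same interval with probability at least $1/(c_0^2k_0)$. Thus $\varpi\ge1/(c_0^2k_0)$.

For a deterministic clipping level $y$, consider
$$Z_1(y)=\sup_{\|v\|_A\le2}\Big|\frac1N\sum_{i\le N}L_h'(e_i)\chi_y(\langle X_i,v\rangle)\Big|,$$
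$$Z_2(y)=\sup_{\|v\|_A\le2}\Big|\frac1N\sum_{i\le N}\big(1\{|e_i|\le h_0\}-\varpi\big)\chi_y(\langle X_i,v\rangle)^2\Big|.$$
Given the curves, the summands are independent and centered. The function $\chi_y$ is $1$-Lipschitz, and $\chi_y^2$ is $2y$-Lipschitz. Furthermore,
$$\mathrm E\sup_{\|v\|_A\le2}\Big|\frac1N\sum_i\sigma_i\langle X_i,v\rangle\Big|\le2\big(\mathrm E\|A^{-1/2}X_1\|^2/N\big)^{1/2}\le cr.$$
Symmetrization and (F2) give $\mathrm EZ_1(y)\le cr$ and $\mathrm EZ_2(y)\le cyr$.

By Lemma 2.3(c), $\tau$ lies in a deterministic set of at most $c_\zeta$ values. Markov's inequality and a union bound show that, with probability at least $1-\zeta$, the conclusions of Lemma 2.3 hold together with
$$Z_1(\tau)+Z_1(\infty)\le c_\zeta r,\qquad Z_2(\tau)\le c_\zeta\tau r. \tag{2.11}$$
The rest of the proof is deterministic.

Put $\beta^*=\hat P\beta_0$ and $w=\hat Q\beta_0$. Then $\|w\|_{\hat C}^2\le\mu\|w\|^2\le c_\zeta r^2$. By (2.2) and (2.4),
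$$\varepsilon\tau\le c_\zeta r,\qquad\tau r\to0,\qquad\varepsilon\tau^2\le c_\zeta(\delta m)^\nu\to0. \tag{2.12}$$
Every $v\in\mathbb S$ satisfies $\|v\|_A^2\le2\|v\|_{\hat C+\mu}^2\le4$. Write $x_i=\langle X_i,v\rangle$, and let $T^I$ be the part of $T_\tau$ contributed by $I$. At every argument,
$$|T_\tau-T^I|\le\tau d/N\le c_\zeta r. \tag{2.13}$$

For $i\in I$, the residual at $\beta^*$ is $R_i=e_i+\langle X_i,w\rangle$. Since $L_h'$ is $(2\kappa_u/h)$-Lipschitz, the Cauchy–Schwarz inequality gives
$$|T^I(\beta^*,v)|\le Z_1(\tau)+\frac{\tau(3d+1)}N+\frac{2\kappa_u}h\|w\|_{\hat C}\le c_\zeta r. \tag{2.14}$$
In particular, $\Psi(\beta^*)\le c_\zeta r$.

We next bound the score from below away from $\beta^*$. At most $N/\tau^2$ indices in $S$ have $|\langle X_i',v\rangle|>\tau$, and $\langle X_i',v\rangle^2\le N\ell_i$. The definition of $\tau$ therefore gives
$$N^{-1}\sum_{i\in S}\chi_\tau(\langle X_i',v\rangle)^2\ge1/2.$$
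Let $G=\{i\in I:|e_i|\le h_0,\ |\langle X_i,w\rangle|\le h_0\}$. At most $N\|w\|_{\hat C}^2/h_0^2$ indices of $I$ violate the second inequality. Hence, by (2.11) and (2.12), for small $\varepsilon$,
$$\frac1N\sum_{i\in G}\chi_\tau(x_i)^2\ge\varpi\Big(\frac12-\frac{\tau^2d}N\Big)-Z_2(\tau)-\frac{\tau^2(3d+1)}N-\frac{\tau^2\|w\|_{\hat C}^2}{h_0^2}\ge\frac\varpi4. \tag{2.15}$$

Fix a constant $M_1$, and take $\varepsilon$ so small that $M_1r\tau\le h_0$. For $t\ge M_1r$,
$$T^I(\beta^*-tv,v)-T^I(\beta^*,v)=\frac1N\sum_{i\in I}\chi_\tau(x_i)\{L_h'(R_i+tx_i)-L_h'(R_i)\}.$$
Every summand is nonnegative. It does not increase if $tx_i$ is replaced by $M_1r\chi_\tau(x_i)$. For $i\in G$, both arguments of $L_h'$ then lie in $[-u_0h,u_0h]$, where its slope is at least $2\kappa_l/h$. By (2.13)–(2.15),
$$T_\tau(\beta^*-tv,v)\ge\Big(\frac{\kappa_l\varpi M_1}{2h}-c_\zeta\Big)r. \tag{2.16}$$

The constant $c_\zeta$ does not depend on $M_1$, and $1/n\le r$. For large $M_1$, the right side is positive and exceeds $\Psi(\beta^*)+1/n$. Every $\beta\in\hat H$ with $\|\beta-\beta^*\|_{\hat C}\ge M_1r$ has the form $\beta^*-tv$ considered above. Thus $\|\hat\beta-\beta^*\|_{\hat C}<M_1r$. Finally,
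$$\mathrm{MSPE}(\hat\beta)+\mu\|\hat\beta-\beta_0\|^2\le2\|\hat\beta-\beta_0\|_{\hat C+\mu}^2\le4M_1^2r^2+4\mu\|w\|^2\le c_\zeta r^2.$$
This proves (1).

For (2), repeat the argument with $T_\infty$. The clipping level entered (2.13) and (2.14) through $Z_1(\tau)$ and through the sums over $S\cap O$ and over the complement of $I$. The first is replaced by $Z_1(\infty)$. By the Cauchy–Schwarz inequality and Lemma 2.3(b), the two sums are now at most $c_\zeta(\varepsilon\delta m)^{1/2}$. This is at most $c_\zeta r$, because the assumption on $d$ means $n\varepsilon\delta\le1$.

Replacing the factor $\chi_\tau(x_i)$ by $x_i$ can only increase the nonnegative summands above. Hence (2.16) holds for $T_\infty$. Since $T_\infty(\tilde\beta,\cdot)=0$, we obtain $\|\tilde\beta-\beta^*\|_{\hat C}<M_1r$, and the conclusion follows as before. □

**Remark 2.5.** The unmodified estimator of [6] has no such guarantee even for $d=1$. Replace one observation by $(tx,ty)$ with $\|x\|=1$, and let $t\to\infty$. The first empirical eigenfunction tends to $\pm x$. The candidate $y\hat\phi_1/\langle x,\hat\phi_1\rangle$ fits the outlier exactly and keeps the criterion bounded. Since $L_h(u)\ge|u|$, the inner product of the minimizer with $x$ must tend to the arbitrary number $y$.

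We now turn to the lower bound. Inequalities between distributions are understood as inequalities between measures.

**Lemma 2.6.** *Suppose the law $P$ of one observation satisfies $P\ge(1-\varepsilon/2)Q$ for a probability law $Q$. Then there is an adversary for which the law of the observed sample is at least $\frac12Q^{\otimes n}$.*

*Proof.* Write $P=(1-\varepsilon/2)Q+(\varepsilon/2)Q'$. The adversary draws the mixture labels from their conditional distribution given the sample. The expected number of $Q'$ labels is $(d+1)/2$, so there are at most $d$ with probability at least $1/2$. In that case the adversary replaces those observations by fresh draws from $Q$. Conditionally on any such labels, the observed sample has law $Q^{\otimes n}$. □

Fix an orthonormal basis $\{\psi_j\}$, and put $\theta_j=j^{-a}$ and $C_0=\sum_j\theta_j\psi_j\otimes\psi_j$. Let $k=\lceil m\rceil$ and $J=\{k+1,\dots,2k\}$. Call a centered curve $X^0$ a *reference design* if its covariance is $C_0$ and
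$$(\mathrm E|\langle X^0,\psi_j\rangle|^q)^{1/q}\le c_1\theta_j^{1/2}\quad\text{for all }j.$$
Here $c_1$ is a sufficiently large constant depending only on $a,b,q$.

Let $\mathcal P_0\subset\mathcal P$ consist of the models with $\alpha_0=0$, $\mathrm EX=0$, standard normal errors, and $\lambda_j-\lambda_{j+1}\ge c_0^{-1}j^{-a-1}$ for all $j$.

**Lemma 2.7.** *Assume Condition 2.4, let $c_0$ be large enough in terms of $a,b,q$, and let $\varepsilon$ be small. There are slopes*
$$\beta_\sigma=\beta^\circ+\sum_{j\in J}\sigma_jg_j\psi_j,\qquad\sigma\in\{-1,1\}^J,$$
*with $\beta^\circ\perp\psi_j$ and $g_j^2\asymp\rho/k$ for $j\in J$, having the following property. For every reference design $X^0$, every $\varsigma\in(0,1]$ and every $\sigma$, there is a model $P_\sigma\in\mathcal P_0$ with slope $\varsigma\beta_\sigma$ and covariance $C\succeq C_0$ such that*
$$P_\sigma\ge(1-\varepsilon/4)Q_\sigma.$$
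*Here $Q_\sigma$ is the law of $(X^0,\varsigma\langle X^0,\beta_\sigma\rangle+e)$ with independent $e\sim N(0,1)$.*

*Proof.* If $m^{1-2b}\ge\rho/2$, take $\beta^\circ=0$, $g_j=(2k)^{-b}$ and $P_\sigma=Q_\sigma$.

Otherwise $\delta^2m^{1-a}\ge\rho/2$. Set $\sigma_j=1$ for $j\le k$, and define
$$u=\sum_{j\le2k}u_j\psi_j,\qquad u_j=\sigma_j(\delta\theta_j)^{1/2},\qquad X=X^0+(\varepsilon/4)^{-1/2}\eta u.$$
Here $\eta$ is independent of $X^0$, equals $\pm1$ with probability $\varepsilon/8$ each, and is zero otherwise. Then $C=C_0+u\otimes u$. Since $\delta=\varepsilon^{1-2/q}$,
$$(\mathrm E|\langle X,\psi_j\rangle|^q)^{1/q}\le(c_1+2)\theta_j^{1/2}. \tag{2.17}$$

We must verify the conditions in the eigenbasis of $C$. We use the secular equation for a rank-one perturbation [23]. For distinct $i,j\le2k$, the inequality $|1-x^a|\ge|1-x|$ gives
$$|\theta_i-\theta_j|\ge\frac{\theta_j}{2k},\qquad\frac{\theta_i}{|\theta_i-\theta_j|}\le\frac j{|i-j|}.$$
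By (2.4), for small $\varepsilon$,
$$2u_j^2\le\tfrac12|\theta_i-\theta_j|,\qquad\sum_{i\le2k,\,i\ne j}\frac{u_i^2}{|\theta_i-\theta_j|}\le4\delta k(1+\log2k)\le\tfrac18. \tag{2.18}$$

Fix $j\le2k$. For $0<z\le2u_j^2$, the sum $\sum_{i\le2k}u_i^2/(\theta_j+z-\theta_i)$ differs from $u_j^2/z$ by at most $1/4$. It therefore equals one at some $z_j\in(u_j^2/2,2u_j^2)$, which can be chosen independently of $\sigma$. Direct substitution shows that $\lambda_j=\theta_j+z_j$ is an eigenvalue of $C$ with eigenvector
$$f_j=\psi_j+\sum_{i\le2k,\,i\ne j}\frac{z_ju_i}{u_j(\theta_j+z_j-\theta_i)}\psi_i.$$
The remaining eigenpairs are $(\theta_j,\psi_j)$ for $j>2k$. By (2.18), $\theta_j\le\lambda_j\le2\theta_j$ and $\lambda_j-\lambda_{j+1}\ge(\theta_j-\theta_{j+1})/2$. It also gives
$$\sum_{i\ne j}|\langle f_j,\psi_i\rangle|\theta_i^{1/2}\le4\theta_j^{1/2}\sum_{i\le2k,\,i\ne j}\frac{u_i^2}{|\theta_i-\theta_j|}\le\tfrac12\theta_j^{1/2}.$$
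As $\|f_j\|\ge1$, Minkowski's inequality and (2.17) verify Condition 2.2.

Take $\beta_\sigma=f_1/2$. It has the stated form, with
$$g_j=\frac{z_1\theta_j^{1/2}}{2(1+z_1-\theta_j)}\asymp\delta k^{-a/2}.$$
Also $\|f_1\|^2\le1+32\delta^2k\le4$. Thus $\varsigma\beta_\sigma$ is a multiple of the first eigenfunction with norm at most one, and Condition 2.3 holds. Let $P_\sigma$ be the law of $(X,\varsigma\langle X,\beta_\sigma\rangle+e)$. Conditionally on $\eta=0$, this law is $Q_\sigma$. □

**Theorem 2.8.** *Assume Condition 2.4, and let $c_0$ be large enough in terms of $a,b,q$. There are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then for every estimator $\check\beta$ there are a model in $\mathcal P_0$ and an adversary for which*
$$P\big\{\|\check\beta-\beta_0\|^2\ge c\rho\ \text{ and }\ \mathrm{MSPE}(\check\beta)\ge cr^2\big\}\ge c.$$

*Proof.* Use the models of Lemma 2.7, and let $\Pi$ be the projection onto $\mathrm{span}\{\psi_j:j\in J\}$. Since $C\succeq C_0$, we have $\|v\|_C^2\ge(2k)^{-a}\|\Pi v\|^2$. It suffices to show that $\|\Pi(\check\beta-\varsigma\beta_\sigma)\|^2\ge c\rho$ with probability at least $c$, for some $\sigma$ and some adversary. One of the following two cases holds.

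*Case 1: $m^{a+1}/n\ge\rho/2$.* Take $X^0$ Gaussian and $\varsigma=1$. If $\sigma$ and $\sigma'$ differ only at $j$, then
$$\mathrm{KL}(Q_\sigma^{\otimes n},Q_{\sigma'}^{\otimes n})=2n\theta_jg_j^2\le cn\rho k^{-a-1}\le c.$$
Let $H$ count the indices $j\in J$ with $\sigma_j\langle\check\beta,\psi_j\rangle\le0$. Average over uniform $\sigma$, with data drawn from $Q_\sigma^{\otimes n}$. By (F4), $\mathrm EH\ge c_2k$ for a constant $c_2>0$. Since $H\le k$, some $\sigma$ satisfies $Q_\sigma^{\otimes n}(H\ge c_2k/2)\ge c_2/2$. On this event, $\|\Pi(\check\beta-\beta_\sigma)\|^2\ge H\min_jg_j^2\ge c\rho$. Lemma 2.6 transfers the bound to the corrupted sample from $P_\sigma$.

*Case 2: $\varepsilon^2m^{a+\nu}\ge\rho/2$.* Put $g=\sum_{j\in J}g_j\psi_j$ and $f=C_0g/\|g\|_{C_0}$. Then $C_0-f\otimes f$ is nonnegative and annihilates $g$. Moreover $\langle f,\psi_j\rangle^2\le c\theta_j/k$ for all $j$. Define
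$$X^0=X^G+k^{\nu/2}\eta'f,$$
where $X^G$ is centered Gaussian with covariance $C_0-f\otimes f$. The independent variable $\eta'$ equals $\pm1$ with probability $k^{-\nu}/2$ each and is zero otherwise. The $L^q$ norm of $k^{\nu/2}\eta'$ is $k^{1/2}$, so $X^0$ is a reference design.

Use the two constant sign vectors, denoted by $+$ and $-$. The total variation distance between $N(x,1)$ and $N(-x,1)$ is at most $|x|$, and $\langle X^G,g\rangle=0$ almost surely. Hence
$$\mathrm{TV}(Q_+,Q_-)\le\varsigma\,\mathrm E|\langle X^0,g\rangle|=\varsigma k^{-\nu/2}\|g\|_{C_0}\le c\varsigma(k^{-a-\nu}\rho)^{1/2}\le c\varsigma\varepsilon.$$
Choose the constant $\varsigma$ so that this is at most $\varepsilon/4$. Let $Q$ be $Q_+\wedge Q_-$ normalized to have mass one. Then $P_\pm\ge(1-\varepsilon/4)^2Q\ge(1-\varepsilon/2)Q$.

For every sample, at least one of $\|\Pi\check\beta-\varsigma g\|$ and $\|\Pi\check\beta+\varsigma g\|$ is at least $\varsigma\|g\|$. One of these two events thus has $Q^{\otimes n}$-probability at least $1/2$. Since $\|g\|^2\asymp\rho$, Lemma 2.6 completes the proof. □

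Theorems 2.4 and 2.8 identify (2.5) and (2.6) as the minimax rates in probability. Under the moment assumption of [6], they take the following form.

**Corollary 2.9.** *Let $q=4$ and $s=a+2b>3$, let $c_0$ be sufficiently large, and let $\varepsilon\to0$. The minimax rates over $\mathcal P$ for the squared $L^2$ error and the MSPE are, respectively,*
$$n^{-\frac{2b-1}s}+\varepsilon^{\frac{4b-2}{s+1}}+\varepsilon^{\frac{a+1}{2a}}n^{-\frac{a-1}{2a}}+\varepsilon^{\frac{3a}{2a+1}}$$
*and*
$$n^{-\frac{s-1}s}+\varepsilon^{\frac{2(s-1)}{s+1}}+\varepsilon^{\frac1{2a}}n^{-\frac{2a-1}{2a}}+\varepsilon^{\frac{4a}{2a+1}}.$$
*For either loss, the uncontaminated rate is attainable if and only if*
$$d=O\big(n^{\min\{(s-1)/(2s),\,2a/s\}}\big). \tag{2.19}$$

*Proof.* Set $\nu=2$ in (2.5) and (2.6). Comparing the second and third terms with the first shows that (2.19) is necessary. Conversely, under (2.19), both $V(x)$ and $B(x)$ are $O(n^{-(2b-1)/s})$ at $x=n^{1/s}$. Monotonicity gives $\rho\le\max\{V(x),B(x)\}$ and $r^2\le x^{-a}\max\{V(x),B(x)\}$. □

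**Remark 2.10.** The last two terms arise from uncertainty about the eigenbasis. In Lemma 2.7, rare curves tilt the first eigenfunction, and the adversary removes them. These terms do not involve $b$. When $q=4$ and $b\ge(3a+1)/2$, the fourth term dominates the second, so further smoothness does not reduce the cost of contamination.

The third term can exceed all the others. The rate is therefore not the sum of the uncontaminated rate and a function of $\varepsilon$ alone. For $a=2$, $b=5$ and $q=4$, the squared $L^2$ rate is
$$\begin{cases}n^{-3/4},&\varepsilon\le n^{-2/3},\\ \varepsilon^{3/4}n^{-1/4},&n^{-2/3}\le\varepsilon\le n^{-5/9},\\ \varepsilon^{6/5},&n^{-5/9}\le\varepsilon\le\varepsilon_0.\end{cases}$$

## 3. Algorithm

Trimming and FPCA involve only the span of the observed curves. They can be carried out with $2d+2$ eigendecompositions of Gram matrices.

Problem (2.3) can be treated by majorize-minimization, as in [6]. Because $L_h'$ is $(2\kappa_u/h)$-Lipschitz, the criterion divided by $N$ lies below its linearization at $\beta$ plus $(\kappa_u/h)\|\cdot-\beta\|_{\hat C}^2$. Minimizing this bound gives Step 4 below, which never increases the criterion.

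**Algorithm 1** Trimmed SLAD.

*Input:* the sample, $K$, $h$, and $a,b,q,d$.

1. Solve $V(m)=B(m)$ by bisection, and set $\mu=m^{-a}$.
2. Form the differences, and delete $2d+1$ of them successively using $W_S$.
3. Compute the eigenpairs of $\hat C$ with $\hat\lambda_j\ge\mu$, and set $\beta=0$.
4. Iterate
$$\beta\leftarrow\beta+\frac h{2\kappa_u}\sum_{\hat\lambda_j\ge\mu}\hat\lambda_j^{-1}T_\infty(\beta,\hat\phi_j)\hat\phi_j.$$

The clipped estimator uses the same first three steps and then minimizes $\Psi$. This problem is finite-dimensional but nonconvex, and we do not claim a polynomial-time algorithm for it.

## 4. Concluding Remarks

Under Conditions 2.1–2.5 and a small contamination fraction, we have obtained matching upper and lower bounds for the FLM with corrupted curves and responses. They recover the rates of [6] under weaker assumptions, for a modified estimator, and determine how many outliers those rates can withstand.

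Three questions remain: (i) the tuning uses $a,b,q$ and the bound $d$, and we have not studied adaptation to them; (ii) optimality of the convex estimator is proved only for $d+1\le n^{1/(\nu+1)}$; and (iii) we make no claim when Condition 2.4 fails. The results are theoretical, and no numerical experiments are reported.
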